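# The global optimum of shallow ReLU network turns label noise into Cauchy noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The global optimizer of ridge-regularized training for a shallow neural network is known to be a modified ridgelet transform of the labels. We ask whether label noise averages out in this transform, as it does in the classic one. For ReLU networks interpolating $s$ random points on an interval, we prove that it does not. The error converges in law to a Cauchy white noise whose scale is independent of the input density. For the $k$-th power of ReLU, a Cauchy limit appears after division by $(\log s)^{k-1}$, and for $\tanh$ the error grows exponentially. We also determine the limit law under a vanishing ridge parameter $\beta$. For ReLU, the noise averages out if and only if $\beta s^6\to\infty$, although the training error already vanishes when $\beta s^4\to0$.

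## 1 Introduction

Wide neural networks can fit noisy labels exactly. In fixed dimension, the corresponding kernel interpolants are typically inconsistent in $L^2$ (Rakhlin and Zhai, 2019; Buchholz, 2022; Beaglehole et al., 2023; Haas et al., 2023). These results leave open the possibility that the error is a rapid oscillation which every local average removes. In that case, the trained parameters would still display the target when viewed at any fixed resolution.

This is how Sonoda et al. (2018) view the parameters. They compare trained networks with ridgelet spectra on one-dimensional datasets with random inputs, one of which is pure Gaussian noise. They observe that noise disappears from the classic spectrum, as the linearity of the transform suggests. They then prove that the global optimizer is a *modified* ridgelet transform, which is linear too. We ask whether noise also disappears from this second transform.

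For ReLU without regularization, the answer is no. Let $g_s$ be the optimal network for $s$ samples $y_i=f(x_i)+\varepsilon_i$. We prove that, for every continuous $\phi$,
$$
\int_{-1}^1\phi\,(g_s-f)\,dx\ \Longrightarrow\ \Theta\,\|\phi\|_{L^1}\,\mathsf C ,
$$
where $\mathsf C$ is a standard Cauchy variable and $\Theta$ is a positive absolute constant times $\mathbb E|\varepsilon_1-\varepsilon_2|$. Thus an average over the whole dataset remains as inaccurate, in order of magnitude, as a single label. The limit has no mean even when the noise is bounded.

In this study, we determine the limit law for all powers of ReLU, together with its deformation by the ridge penalty. The same theorem covers the Matérn kernels of orders $3/2,5/2,\dots$

## 2 Preliminaries

### 2.1 Mathematical Notation

All functions are real valued unless stated otherwise, and $I=[-1,1]$. The Euclidean norm is $|\cdot|$, and $\Rightarrow$ is convergence in law. Positive constants $c,C$ may change from line to line and never depend on the sample. For an integer $k\ge1$, we put
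$$
r=k+1,\qquad \ell_s=(\log s)^{k-1},\qquad N_s=s\ell_s,\qquad c_k=\frac{2^{k-1}}{k!\,(k-1)!}.
$$

### 2.2 Problem Settings

**Neural Network.** For an activation $\sigma$ and a finite base measure $\lambda$ on $\mathbb R^2$, let
$$
S[\gamma](x)=\int\gamma(a,b)\,\sigma(ax-b)\,d\lambda(a,b),\qquad \gamma\in L^2(\lambda).
$$
Write $\sigma_x(a,b)=\sigma(ax-b)$. The image of $S$ is the reproducing kernel Hilbert space (RKHS) $H$ on $I$ with kernel $K(x,x')=\langle\sigma_x,\sigma_{x'}\rangle_{L^2(\lambda)}$.

**Dataset.** The inputs $x_1,\dots,x_s$ are i.i.d. with a continuous positive density $p$ on $I$. The labels are $y_i=f(x_i)+\varepsilon_i$ with $f\in H$. The $\varepsilon_i$ are i.i.d., independent of the inputs, and have mean zero and finite positive variance. We relabel the samples so that $x_1<\dots<x_s$.

**Cost Function.** Let $\gamma_s$ minimize
$$
\frac1s\sum_{i=1}^s|y_i-S[\gamma](x_i)|^2+\beta\|\gamma\|_{L^2(\lambda)}^2,
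$$
and put $g_s=S[\gamma_s]$. We assume $\beta=\beta_s\to0$. When $\beta=0$, we take the interpolating $\gamma$ of least norm.

### 2.3 Ridgelet Transform

The classic transform is $R_\rho[f](a,b)=\int_If(x)\rho(ax-b)\,dx$. For continuous $\rho$, its Monte Carlo estimate from the dataset has error of order $s^{-1/2}$. For $\beta>0$, the main theorem of Sonoda et al. (2018), applied to the empirical distribution, gives
$$
\gamma_s=\frac1s\sum_iy_i\,\rho^*(x_i,\cdot),\qquad \rho^*(x,\cdot)=(\beta+S^*S)^{-1}\sigma_x .
$$
Unlike $\rho$, the function $\rho^*$ depends on all the inputs, through $S^*$.

We use an equivalent form. The matrix $\mathbf K=(K(x_i,x_j))$ is invertible in all cases below, and $\gamma_s=\sum_i[(\mathbf K+s\beta)^{-1}y]_i\,\sigma_{x_i}$. Let $\chi_i\in H$ be the function of least norm with $\chi_i(x_j)=\delta_{ij}$. The Gram matrix of the $\chi_i$ is $\mathbf G=\mathbf K^{-1}$. Hence, for $\phi\in C(I)$,
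$$
\langle\gamma_s,R_\sigma[\phi]\rangle_{L^2(\lambda)}=\int_I\phi\,g_s=w^\beta\cdot y,\qquad w^\beta=(1+s\beta\mathbf G)^{-1}w,\qquad w_i=\int_I\phi\chi_i. \tag{1}
$$

**Brief History.** Sonoda et al. (2021) proved convergence of empirical optimizers for fixed $\beta>0$, noiseless labels and periodic activations. Williams et al. (2019) and Jin and Montúfar (2023) identified wide univariate ReLU interpolants in the kernel regime with weighted cubic splines. It is classical that two close nodes amplify noise in spline interpolation (de Boor, 2001, Chapter XIII). The $w_i$ are Bayesian quadrature weights, for which Karvonen et al. (2019) gave upper bounds in terms of fill distance and separation.

The closest work is Joshi et al. (2024), on univariate ReLU interpolants that minimize the norm of *all* weights. They showed that close pairs of random inputs create heavy-tailed spikes. The $L^1$ risk of that interpolant stays bounded in probability, while its $L^2$ risk diverges. Our analysis shares this mechanism and their use of exponential spacings. These works bound errors or weights. To our knowledge, none of them gives a limit law for the noise or shows that it survives averaging.

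### 2.4 Main Problem

We say that *the noise cancels* if $\int_I\phi\,(g_s-f)\to0$ in probability for every $\phi\in C(I)$. By (1), this is a weak form of convergence of the parameters $\gamma_s$. Our problem is to decide when the noise cancels, and to identify what remains when it does not.

## 3 Details on a Motivating Example

This section is heuristic, and the proofs do not use it.

Take ReLU, $f=0$ and $\beta=0$. Suppose that two inputs are at distance $d\ll1/s$. The network has slope about $(\varepsilon_{i+1}-\varepsilon_i)/d$ between them. The penalty charges the squared second derivative, so this slope persists until the next inputs, at distance about $1/s$. The resulting bump has area of order $1/(s^2d)$.

The smallest of the $s$ gaps has length of order $s^{-2}$, so a single pair creates a bump with area of order one. More generally, about $1/z$ pairs create an area larger than $z$. This is the jump distribution of a Cauchy process.

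For the $k$-th power of ReLU, the slope is replaced by a divided difference on $k+1$ inputs. Its size is governed by a product of $k$ distances, which accounts for the factor $(\log s)^{k-1}$.

## 4 Theory

Proofs are collected in Appendix B. Except in Theorem 4.8, we work under the following condition.

**(L)** The space $H$ is the Sobolev space $H^r(I)$, and
$$
\|v\|_H^2=\sum_{j=0}^r\int_I\kappa_j\,|v^{(j)}|^2\,dx+B(v).
$$
Here the $\kappa_j\ge0$ are continuous, $\kappa:=\kappa_r>0$, and $B$ is a nonnegative quadratic form in $(v^{(j)}(\pm1))_{j\le k}$.

### 4.1 Locality of the Optimizer

**Proposition 4.1.** *Let $\sigma(z)=\max(z,0)^k$. Suppose that $\lambda$ has a finite moment of order $2k$ and is invariant under $(a,b)\mapsto(-a,-b)$. Suppose also that the image of $a^{2k}\lambda$ under $(a,b)\mapsto b/a$ has a continuous positive density $\omega$ on $I$. Then (L) holds with $\kappa=1/(k!^2\omega)$.*

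Examples are the standard Gaussian measure and the uniform measure on a centered square. The Matérn kernel of order $k+\frac12$ also satisfies (L), with $B$ the least energy of an extension outside $I$.

Put $x_0=-1$, $x_{s+1}=1$ and $h_j=x_{j+1}-x_j$. Let $d_{i,1}\le d_{i,2}\le\cdots$ be the distances from $x_i$ to the other inputs.

**Proposition 4.2.** *There are $C$ and $q\in(0,1)$ such that the following hold for any $s>2r$ distinct inputs in $(-1,1)$.*

*(a) We have $\|\chi_i\|_H\le C(d_{i,1}\cdots d_{i,k})^{-1}d_{i,r}^{-1/2}$ and $\|\chi_i\|_{L^1}\le C(\max_jh_j)^r\|\chi_i\|_H$.*

*(b) Let $\mathcal T_n$ be the part of $\|\chi_i\|_H^2$ coming from outside $[x_{i-n},x_{i+n}]$, including $B$. Then $\mathcal T_n\le Cq^{2n}\|\chi_i\|_H^2$ for $1\le n\le\min(i-1,s-i)$.*

*(c) If $1\le n\le\min(i-1,s-i)-r$ and $0\le n'\le n$, then*
$$
\int_{I\setminus(x_{i-n'},x_{i+n'})}|\chi_i|\le C\|\chi_i\|_H\Big(q^n+\sum_{n'-r\le|j|\le n+r}q^{|j|}h_{i+j}^{r+1/2}\Big).
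$$

### 4.2 Profile of a Bump

Let $\Pi$ be a Poisson process of intensity one on $\mathbb R$. Let $\mathcal U(\Pi)$ consist of the functions $u\in H^r_{\rm loc}(\mathbb R)$ with
$$
u^{(r)}\in L^2(\mathbb R),\qquad u|_\Pi=0,\qquad u(z)=z^k+o(|z|^k)\ \text{ as }z\to0 .
$$

**Proposition 4.3.** *Almost surely, $\int|u^{(r)}|^2$ has a unique minimizer $u_\Pi$ in $\mathcal U(\Pi)$, and this minimizer is integrable. The variables*
$$
W=\int_{\mathbb R}u_\Pi,\qquad \mathcal E=\int_{\mathbb R}|u_\Pi^{(r)}|^2
$$
*satisfy $0<\mathbb E|W|<\infty$ and $\mathcal E>0$. The infimum over compactly supported members of $\mathcal U(\Pi)$ is also $\mathcal E$.*

The law of $(W,\mathcal E)$ depends only on $k$.

### 4.3 Clusters of Inputs

Let $(\xi_j)_{j\in\mathbb Z}$ be independent standard exponential variables, and set $\Gamma_0=0$ and $\Gamma_{j+1}-\Gamma_j=\xi_j$. With $F$ the distribution function of $p$, we realize the sorted inputs as $x_i=F^{-1}(\Gamma_i/\Gamma_{s+1})$.

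List the points $\Gamma_j-\Gamma_i$, $j\ne i$, by increasing modulus as $Y_{i,1},Y_{i,2},\dots$, and put $D_{i,l}=|Y_{i,l}|$. For fixed $i$, the $D_{i,l}$ form a Poisson process of intensity two on $(0,\infty)$, and the signs are independent and fair. By the strong Markov property,
$$
\Pi_i=\{Y_{i,l}-\operatorname{sgn}(Y_{i,l})D_{i,k}:l>k\}
$$
is a copy of $\Pi$ independent of $(Y_{i,1},\dots,Y_{i,k})$. Let $W_i,\mathcal E_i$ be the corresponding variables, and define
$$
\tilde Z_i=\prod_{l=1}^k(-Y_{i,l})^{-1},\quad Z_i=|\tilde Z_i|,\quad \Sigma_i=1+\sum_{j\in\mathbb Z}q^{|j|}\xi_{i+j}^{r+1/2},\quad U_i=Z_iD_{i,r}^{-1/2}\Sigma_i .
$$

**Proposition 4.4.** *(a) As $T\to\infty$, $\mathbb P(Z_0>T)\sim2c_kT^{-1}(\log T)^{k-1}$.*

*(b) We have $\mathbb EU_0^{1/2}<\infty$, and $\mathbb E[U_0^{3/2};Z_0\le T]\le CT^{1/2}(\log T)^{k-1}$ for $T\ge2$.*

*(c) Conditionally on $\{Z_0>T,\ Y_{0,1}>0\}$, as $T\to\infty$, the probability that $Y_{1,1}<0$ tends to one. Moreover, in conditional probability,*
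$$
D_{0,k}\to0,\qquad \frac{D_{0,l}}{D_{0,l+1}}\to0\ \ (l\le k),\qquad \frac{Z_1}{Z_0}\to1,\qquad \frac{Z_j}{T}\to0\ \ (j\notin\{0,1\}\text{ fixed}).
$$

Put $t_i=F^{-1}(i/s)$ and $n_s=\lceil(\log s)^2\rceil$. Call $i$ *interior* if $2n_s<i\le s-2n_s$. For fixed $\delta>0$, define
$$
A_i=\{Z_i>\delta N_s,\ Y_{i,1}>0\},\qquad
\mathcal G_s=\Big\{\max_{0\le j\le s+1}|\Gamma_j-j|\le s^{2/3},\ \max_{0\le j\le s}\xi_j\le2\log s\Big\}.
$$
Then $\mathbb P(\mathcal G_s)\to1$, and Proposition 4.4(a) gives
$$
s\,\mathbb P(A_i,\ Z_i>zN_s)\to c_k/z\qquad(z\ge\delta). \tag{2}
$$

**Proposition 4.5.** *Conditionally on $A_i$, each of the following quantities, multiplied by $\mathbf 1_{\mathcal G_s}$, tends to zero in probability, uniformly over interior $i$:*
$$
\frac{s\,p(t_i)w_i}{\tilde Z_i}-\phi(t_i)W_i,\qquad
\frac{\|\chi_i\|_H^2}{\kappa(t_i)(s\,p(t_i))^{2k+1}Z_i^2}-\mathcal E_i,\qquad
\frac{s(w_i+w_{i+1})}{Z_i},\qquad
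\frac{\|\chi_i+\chi_{i+1}\|_H}{\|\chi_i\|_H}.
$$

### 4.4 Main Results

**Theorem 4.6.** *Assume (L) and $\beta s^{2k+4}\ell_s^2\to\tau\in[0,\infty]$. For every $\phi\in C(I)$,*
$$
\mathbb E\exp\Big(\frac{\mathrm i}{\ell_s}\int_I\phi\,(g_s-f)\Big)\to e^{-\Psi_\tau(\phi)},
$$
*where $\Psi_\infty=0$ and, for $\tau<\infty$,*
$$
\Psi_\tau(\phi)=c_k\int_I\int_0^\infty\mathbb E\left[1-\cos\frac{\phi(x)\,z\,W\,(\varepsilon_1-\varepsilon_2)}{1+2\tau\kappa(x)p(x)^{2k+3}\mathcal E z^2}\right]\frac{dz}{z^2}\,dx .
$$
*Here $(W,\mathcal E)$ is independent of the noise. If $\tau<\infty$ and $\phi\ne0$, then $0<\Psi_\tau(\phi)\le C\|\phi\|_{L^1}$. For $\tau=0$, and in particular for $\beta=0$, the limit is Cauchy white noise:*
$$
\Psi_0(\phi)=\Theta\|\phi\|_{L^1},\qquad \Theta=\frac\pi2\,c_k\,\mathbb E|W|\;\mathbb E|\varepsilon_1-\varepsilon_2| .
$$
*In every case, $\ell_s^{-1}(g_s-f)$ converges in law in the dual space $H^1(I)^*$.*

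The constant $\Theta$ depends neither on $p$ nor on $\lambda$. Sampling a region more densely therefore does not reduce the limiting error there. Since the Cauchy law is stable, averaging the optimizers of a fixed number of independent datasets does not reduce it either.

Randomness of the inputs is essential. For equispaced inputs, Proposition 4.2 gives $|w|^2=O(s^{-1}\log^2s)$, so the noise cancels.

**Corollary 4.7.** *Let $\sigma$ be ReLU and let $\lambda$ be as in Proposition 4.1.*

*(a) The noise cancels if and only if $\beta s^6\to\infty$. The mean squared training error tends to zero in probability whenever $\beta s^4\to0$.*

*(b) Suppose $\beta s^6\to0$. For $\rho\in C^1(\mathbb R)$, the field $R_\rho[g_s]-R_\rho[f]$ converges in law for the topology of locally uniform convergence. At $(a,b)$, the limit is Cauchy with scale $\Theta\int_I|\rho(ax-b)|\,dx$. For $\psi\in C_c^2(-1,1)$, the parameters satisfy*
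$$
\int\gamma_s(a,b)\,|a|\,\psi(b/a)\,d\lambda\ \Longrightarrow\ \int_If''\psi+\Theta\|\psi''\|_{L^1}\mathsf C .
$$

The last integral is a smooth average of the output weights over an angular sector of the $(a,b)$-plane.

The other activation in the experiments of Sonoda et al. (2018) amplifies noise much more strongly.

**Theorem 4.8.** *Let $\sigma=\tanh$, let $\lambda$ be the Lebesgue measure on $[-\alpha,\alpha]^2$, let $\beta=0$, and let the noise be Gaussian. If $\phi\in C(I)$ and $\phi(1)\ne0$, there is $c>0$ such that $|\int_I\phi\,(g_s-f)|\ge e^{cs}$ with probability tending to one.*

## 5 Conclusion

Label noise need not average out in the ridgelet transform that attains the global optimum. For ReLU, the few closest pairs of inputs leave a Cauchy white noise in the network and its second derivative in the parameters. A ridge parameter in the window $s^{-6}\ll\beta\ll s^{-4}$ removes this noise from all fixed averages while the training error still vanishes.

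Our results concern scalar inputs and the $L^2(\lambda)$ penalty. They make no claim about narrow networks that do not interpolate, such as those plotted by Sonoda et al. (2018). We have not determined the exact exponential rate for $\tanh$.

## Appendix A. Two Elementary Inequalities

**Lemma A.1.** *If $v\in H^r(J)$ has $r$ distinct zeros in a compact interval $J$, then*
$$
\|v^{(j)}\|_{L^\infty(J)}\le|J|^{r-j-1/2}\|v^{(r)}\|_{L^2(J)}\qquad(j\le k).
$$
*If also $|\eta^{(j)}|\le C|J|^{-j}$ for $j\le r$, then $\|(\eta v)^{(j)}\|_{L^2(J)}\le C|J|^{r-j}\|v^{(r)}\|_{L^2(J)}$ for $j\le r$.*

*Proof.* By Rolle's theorem, each of $v,\dots,v^{(k)}$ has a zero in $J$. Integrate successively from these zeros. The second claim follows from the Leibniz rule. ∎

**Lemma A.2.** *Let $\theta_1,\dots,\theta_n$ be complex random variables with $|\theta_i|\le1$, such that $\theta_i$ is independent of $(\theta_j)_{j<i-m}$. Then*
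$$
\Big|\mathbb E\prod_i\theta_i-\prod_i\mathbb E\theta_i\Big|\le\sum_{0<i-j\le m}\mathbb E\big[|\theta_i-\mathbb E\theta_i|\,|\theta_j-1|\big].
$$

*Proof.* Put $P_i=\prod_{j\le i}\theta_j$, with empty products equal to one. Then
$$
\mathbb EP_i-\mathbb E\theta_i\,\mathbb EP_{i-1}=\mathbb E\big[(\theta_i-\mathbb E\theta_i)(P_{i-1}-P_{i-m-1})\big].
$$
Use $|P_{i-1}-P_{i-m-1}|\le\sum_{i-m\le j<i}|\theta_j-1|$ and telescope. ∎

## Appendix B. Proofs

### B.1 Proposition 4.1

Write $\sigma(z)=\frac12z^k+\frac12\varsigma(z)$ with $\varsigma(z)=\operatorname{sgn}(z)z^k$. The two summands have opposite parity, so the cross terms in $K$ vanish. The first summand is a polynomial in $x$. So is the second on $I$, unless $b/a\in I$. Therefore
$$
K(x,x')=\frac14\int_I\varsigma(x-t)\varsigma(x'-t)\,\omega(t)\,dt+K_0(x,x'),
$$
where $K_0$ is a positive semidefinite polynomial kernel. Its RKHS consists of all polynomials of degree at most $k$, since the $(x-t)^k$ span them.

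The RKHS of the first term consists of the functions $v=\frac12\int_I\varsigma(\cdot-t)\gamma(t)\omega(t)\,dt$ with $\gamma\in L^2(\omega)$. They satisfy $v^{(r)}=k!\gamma\omega$, so their squared norm is $\int|v^{(r)}|^2/(k!^2\omega)$. In particular, the two spaces meet only in zero.

For $v\in H^r(I)$, let $v_\pm$ be its Taylor polynomials of degree $k$ at $\pm1$. Averaging the two Taylor formulas gives
$$
v=\frac1{2\,k!}\int_I\varsigma(\cdot-t)v^{(r)}(t)\,dt+\frac{v_++v_-}2 .
$$
This proves (L), with $B(v)=\|(v_++v_-)/2\|_{K_0}^2$. ∎

### B.2 Proposition 4.2

(a) Let $x^{(1)},\dots,x^{(k)}$ be the nearest neighbors of $x_i$, and put $d=d_{i,r}\le2$. Take $\eta\in C_c^\infty(-1,1)$ with $\eta(0)=1$. The function
$$
\eta\Big(\frac{x-x_i}d\Big)\prod_{l=1}^k\frac{x-x^{(l)}}{x_i-x^{(l)}}
$$
agrees with $\chi_i$ at all inputs. Its support has length at most $2d$, and its $j$-th derivative is bounded by $Cd^{k-j}/(d_{i,1}\cdots d_{i,k})$. Minimality gives the first bound.

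For the second, split $I$ into intervals containing between $r+1$ and $2r+1$ inputs each. Lemma A.1 gives $\|\chi_i\|_{L^2(J)}\le|J|^r\|\chi_i^{(r)}\|_{L^2(J)}$ on each of them. Sum the squares.

(b) This is the usual energy argument for the decay of Lagrange functions; see, for example, Hangelbroek et al. (2010). Suppose $n+k\le\min(i-1,s-i)$. Multiply $\chi_i$ by a smooth cutoff which equals one on $[x_{i-n},x_{i+n}]$ and falls to zero across $[x_{i-n-k},x_{i-n}]$ and $[x_{i+n},x_{i+n+k}]$.

Each of these two intervals contains $r$ zeros of $\chi_i$. The product agrees with $\chi_i$ at all inputs and vanishes near $\pm1$. Minimality and Lemma A.1 give $\mathcal T_n\le C(\mathcal T_n-\mathcal T_{n+k})$. Thus $\mathcal T_{n+k}\le(1-1/C)\mathcal T_n$, and we iterate.

(c) For $|j|\le n$, apply Lemma A.1 and (b) on $J_j=[x_{i+j-r},x_{i+j+r}]$. This gives
$$
\int_{x_{i+j}}^{x_{i+j+1}}|\chi_i|\le Cq^{|j|}|J_j|^{r+1/2}\|\chi_i\|_H .
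$$
The same two estimates bound the integrals over $[-1,x_{i-n}]$ and $[x_{i+n},1]$ by $Cq^n\|\chi_i\|_H$. Sum these bounds, writing $|J_j|$ as a sum of $2r$ gaps. ∎

### B.3 Proposition 4.3

The map $u\mapsto u^{(r)}$ identifies $\mathcal U(\Pi)$ with a nonempty closed affine subspace of $L^2(\mathbb R)$. This gives existence and uniqueness. Since $z^k\notin\mathcal U(\Pi)$, we have $\mathcal E>0$. By Lemma A.1, cutting off across $r$ consecutive distant points on each side changes the energy by at most a constant times its tail. This proves the claim on compact supports.

The derivatives up to order $k$ are prescribed at zero, so the problems on the two half-lines decouple. Let $\zeta_1<\zeta_2<\cdots$ be the positive points of $\Pi$. The competitor $z^k\eta(z/\zeta_1)$ shows that the energy on the positive half-line is at most $C/\zeta_1$. The cutoff argument of B.2 and Lemma A.1 then give
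$$
\int_0^{\zeta_1}|u_\Pi|\le C\zeta_1^{-1/2}\zeta_r^{r+1/2},\qquad
\int_{\zeta_n}^{\zeta_{n+1}}|u_\Pi|\le C\zeta_1^{-1/2}q_0^n(\zeta_{n+k}-\zeta_n)^{r+1/2}
$$
for some $q_0<1$. Hölder's inequality and reflection yield $\mathbb E\|u_\Pi\|_{L^1}<\infty$.

Now fix the negative points and all the gaps $\zeta_{n+1}-\zeta_n$, and let $\zeta_1\to\infty$. Both $\int_{\zeta_1}^\infty|u_\Pi|$ and the values $u_\Pi^{(j)}(\zeta_1)$, $j\le k$, are $O(\zeta_1^{-1/2})$. On $[0,\zeta_1]$, the minimizer is a polynomial of degree at most $2k+1$. By Hermite interpolation,
$$
\zeta_1^{-k}u_\Pi(\zeta_1y)\to y^k(1-y)^{k+1}\quad\text{uniformly on }[0,1].
$$
Hence $W\to+\infty$. Since $\zeta_1$ is exponential and independent of the fixed data, $\mathbb P(W>0)>0$. ∎

### B.4 Proposition 4.4

Write $D_l=D_{0,l}$ and $Y_l=Y_{0,l}$.

(a) In random order, $(D_1,\dots,D_k)$ has density $2^ke^{-2\max_l d_l}/k!$ on $(0,\infty)^k$. If $R^kT\ge1$, then
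$$
\operatorname{vol}\Big\{d\in(0,R)^k:\prod_ld_l<1/T\Big\}=\frac1T\sum_{j=0}^{k-1}\frac{(\log (R^kT))^j}{j!}. \tag{3}
$$
Otherwise this volume is at most $1/T$. Integrate against $2e^{-2R}dR$ and apply dominated convergence.

(b) Discard $Y_1,\dots,Y_r$ and move the remaining points toward zero by $D_r$. Let $\Sigma'$ be the variable $\Sigma_0$ formed from this new configuration. It has all moments and is independent of $(D_1,\dots,D_r)$.

Every old gap is either at most $D_r$, or at most $D_r$ plus a corresponding new gap whose index is no larger in modulus. Thus $\Sigma_0\le C(1+D_r)^{r+1/2}\Sigma'$. Integrating out $\Sigma'$ and the exponential variable $D_r-D_k$, we obtain
$$
\mathbb E[U_0^{3/2};Z_0\le T]\le C\,\mathbb E[Z_0^{3/2}e^{D_k};Z_0\le T]\le C\,\mathbb E[Z_0^{3/2};Z_0\le2^kT].
$$
The last step is the substitution $d\mapsto2d$ in the density. Now apply (a). The same argument gives $\mathbb EU_0^{1/2}\le C\,\mathbb EZ_0^{1/2}<\infty$.

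(c) The leading term in (3) does not depend on $R$. Hence $\liminf_T\mathbb P(D_k<R\mid Z_0>T)\ge e^{-2R}$ for every $R>0$, which implies $D_k\to0$. Since $D_{k+1}-D_k$ is independent of the conditioning, also $D_k/D_{k+1}\to0$.

For $k\ge2$ and fixed $c\in(0,1)$, the image of the Lebesgue measure on $\{cd_2<d_1<d_2\}$ under $(d_1,d_2)\mapsto d_1d_2$ has bounded density. So the part of the set in (3) where some two coordinates have ratio in $(c,1)$ has volume $O(T^{-1}(\log T)^{k-2})$. This proves $D_l/D_{l+1}\to0$ for $l<k$.

Consequently, with conditional probability tending to one, the $k$ nearest neighbors of each point in $\{0,Y_1,\dots,Y_k\}$ are the other points of this cluster, and the nearest neighbor of $\Gamma_1=Y_1$ is $0$. Then
$$
Z_1/Z_0=\prod_{l=2}^k|Y_l|/|Y_l-Y_1|\to1 .
$$
If $\Gamma_j=Y_l$ with $2\le l\le k$, the inequalities $|Y_l-Y_{l'}|\ge\frac12\max(D_l,D_{l'})$ give $Z_j/Z_0\le2^kD_1/D_l\to0$. Here $Z_0/T$ is conditionally tight by (a). Finally, if $\Gamma_j$ is outside the cluster, $D_{j,1}$ is bounded below by the smallest of finitely many gaps of $\Pi_0\cup\{0\}$. So $Z_j$ is conditionally tight on this event. ∎

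### B.5 Proposition 4.5

It suffices to consider an arbitrary sequence of interior indices $i=i(s)$ and to prove the claim along a subsequence. We may assume $t_i\to t$. Conditionally on $A_i$, the law of $\Pi_i$ is unchanged. We may therefore couple the conditional laws so that $\Pi_i=\Pi$ for all $s$. By Proposition 4.4(c), we may also assume $D_{i,k}\to0$ and $D_{i,1}/D_{i,2}\to0$ almost surely. We argue for a fixed realization, along those $s$ for which $\mathcal G_s$ holds.

**Rescaling.** Put $z=s\,p(t_i)(x-x_i)$. On $\mathcal G_s$, the mean value theorem gives $s\,p(t_i)h_j/\xi_j\to1$ uniformly for $|j-i|\le2n_s$. Thus the rescaled inputs consist of a cluster $z_0=0,z_1,\dots,z_k$ with $z_l/Y_{i,l}\to1$, and of other points which converge to the corresponding points of $\Pi$. The rescaled intervals exhaust $\mathbb R$.

Let $\mathcal N_s$ be the quadratic form $\|\cdot\|_H^2/(\kappa(t_i)(s\,p(t_i))^{2k+1})$, written in the variable $z$. Put
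$$
Q(z)=\prod_{l=1}^k(z-z_l),\qquad u_s(z)=Q(0)\chi_i(x).
$$
Then $u_s$ minimizes $\mathcal N_s$ among the functions that equal $Q$ on the cluster and vanish at the other inputs.

**Energy.** Let $v\in\mathcal U(\Pi)$ have compact support, and let $P$ be its Lagrange interpolation polynomial on the cluster. Since $v\in C^k$, both $P$ and $Q$ tend to $z^k$. Choose smooth bumps $\eta_\zeta$, $\zeta\in\Pi\cup\{0\}$, with disjoint supports and with $\eta_\zeta=1$ near $\zeta$. Let $z_\zeta$ be the input converging to $\zeta\in\Pi$. For large $s$, the function
$$
v+\eta_0\,(Q-P)-\sum_{\zeta\in\Pi}v(z_\zeta)\eta_\zeta
$$
is a competitor for $u_s$. It is supported in a fixed compact set and tends to $v$ in $H^r$. Its energy $\mathcal N_s$ tends to $\int|v^{(r)}|^2$, because the lower order terms vanish under rescaling. By Proposition 4.3, $\limsup\mathcal N_s(u_s)\le\mathcal E$.

The function $u_s-Q$ has $r$ zeros tending to the origin. By Lemma A.1, $u_s$ is bounded in $H^r_{\rm loc}$, and hence precompact in $C^k_{\rm loc}$. Every limit belongs to $\mathcal U(\Pi)$ by Rolle's theorem, and has energy at most $\mathcal E$ by lower semicontinuity. Therefore $u_s\to u_\Pi$ locally uniformly, and $\mathcal N_s(u_s)\to\mathcal E$.

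**Integral.** The gaps of $\Pi$ grow at most logarithmically in their index, and $q^{n_s}$ decays faster than any power of $s$. Proposition 4.2(c), with $n=n_s$ and $n'$ large, thus makes the $L^1$ tails of $u_s$ uniformly small. Hence $u_s$, extended by zero, tends to $u_\Pi$ in $L^1(\mathbb R)$, and
$$
s\,p(t_i)Q(0)w_i\to\phi(t)W .
$$
Since $Q(0)\tilde Z_i\to1$, the first two claims follow.

**The neighbor.** The point $z_1$ corresponds to $x_{i+1}$. Put $\tilde Q(z)=\prod_{0\le l\le k,\,l\ne1}(z-z_l)$ and $\tilde u_s=\tilde Q(z_1)\chi_{i+1}$. The same argument gives the same limits for $\tilde u_s$. Lower semicontinuity gives $\liminf\mathcal N_s((u_s+\tilde u_s)/2)\ge\mathcal E$, so $\mathcal N_s(u_s-\tilde u_s)\to0$ by the parallelogram law. Finally,
$$
\tilde Q(z_1)/Q(0)=-\prod_{l=2}^k(1-z_1/z_l)\to-1 .
$$
This proves the last two claims. ∎

### B.6 Theorem 4.6

We separate large and small terms, as is customary for stable limits of dependent sums (Davis and Hsing, 1995). Put $\tau_s=\beta s^{2k+2}N_s^2$, and assume $\tau<\infty$ until Step 6. A quantity is *negligible* if it tends to zero in probability when first $s\to\infty$ and then $\delta\to0$.

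**Step 1: the signal.** Write $g_s=\bar g_s+\mathring g_s$, where the two terms are the optimizers for the labels $f(x_i)$ and $\varepsilon_i$. Comparison with $f$ gives
$$
\|\bar g_s\|_H\le\|f\|_H,\qquad \frac1s\sum_i|\bar g_s(x_i)-f(x_i)|^2\le\beta\|f\|_H^2 .
$$
Bounded sets in $H$ are precompact in $C(I)$, and the empirical distribution converges to $p\,dx$. Hence $\|\bar g_s-f\|_\infty\to0$ in probability. It remains to study $\int\phi\,\mathring g_s=w^\beta\cdot\varepsilon$.

**Step 2: small terms.** Put $\hat w=w/\ell_s$ and $\varphi_i=\sqrt{s\beta}\,\chi_i$. Let $\mathbf M=s\beta\mathbf G$ be the Gram matrix of the $\varphi_i$. On $\mathcal G_s$, we have $h_j\le C\xi_j/s$ and $d_{i,l}\ge cD_{i,l}/s$. Proposition 4.2 gives
$$
\|\varphi_i\|_H\le C\sqrt{\tau_s}\,\frac{U_i}{N_s}\quad(\text{all }i),\qquad
\frac{\|\chi_i\|_{L^1}}{\ell_s}\le C\frac{U_i}{N_s}\quad(i\text{ interior}). \tag{4}
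$$
For the $4n_s$ other indices, Proposition 4.2(a) gives $\|\chi_i\|_{L^1}\le Cs^{-1/2}(\log s)^rU_i$. Since $\mathbb EU_0^{1/2}<\infty$, all these $U_i$ are at most $s^{1/4}$ with probability tending to one. Their contribution to $\sum_i\|\chi_i\|_{L^1}^2$ therefore tends to zero in probability.

For every fixed $\delta>0$, Proposition 4.4(b) gives
$$
\limsup_s\ \mathbb E\sum_{i=1}^s(U_i/N_s)^{3/2}\,\mathbf 1\{Z_i\le2\delta N_s\}\le C\delta^{1/2}. \tag{5}
$$
Also $\max_{1\le i\le s}Z_i/N_s$ is tight by Proposition 4.4(a). Since the $\ell^2$ norm is at most the $\ell^{3/2}$ norm, we conclude that
$$
\sum_i\big(\ell_s^{-2}\|\chi_i\|_{L^1}^2+\|\varphi_i\|_H^2\big)\ \text{ is tight}. \tag{6}
$$

**Step 3: reduction to pairs.** Let $\mathcal A$ be the set of interior $i$ for which $A_i$ holds. Its expected size is bounded by (2). Proposition 4.4(c) gives
$$
s\,\mathbb P(A_0\cap A_j)\to0\qquad(j\ne0\text{ fixed}). \tag{7}
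$$
So the least distance between members of $\mathcal A$ tends to infinity in probability.

With probability tending to one, every $i\in\{1,\dots,s\}$ with $Z_i>2\delta N_s$ belongs to $\mathcal A\cup(\mathcal A+1)$. Indeed, the expected number of such $i$ near the ends is $O(n_s/s)$. Elsewhere, either $A_i$ holds, or $Y_{i,1}<0$. In the latter case $A_{i-1}$ holds with conditional probability tending to one, by the mirror image of Proposition 4.4(c). By Step 2, the sum of $\hat w_i^2+\|\varphi_i\|_H^2$ outside $\mathcal A\cup(\mathcal A+1)$ is negligible.

Let $\mathbf d_i=\mathbf e_i-\mathbf e_{i+1}\in\mathbb R^s$. We claim that
$$
\hat w-\sum_{i\in\mathcal A}\hat w_i\mathbf d_i\qquad\text{and}\qquad
\mathbf M-\sum_{i\in\mathcal A}\|\varphi_i\|_H^2\,\mathbf d_i\mathbf d_i^{\mathsf T}
$$
are negligible in Euclidean norm and operator norm, respectively. By (2) and a union bound, Proposition 4.5 holds simultaneously for all $i\in\mathcal A$. This gives the first claim.

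For the second, consider the operator $\mathbf e_i\mapsto\varphi_i$, whose Hilbert–Schmidt norm is tight by (6). Replace $\varphi_{i+1}$ by $-\varphi_i$ for $i\in\mathcal A$, and replace the $\varphi_i$ outside $\mathcal A\cup(\mathcal A+1)$ by zero. The change is negligible in that norm. Moreover, for distinct $i,i'\in\mathcal A$, Proposition 4.2(b) gives
$$
|\langle\varphi_i,\varphi_{i'}\rangle_H|\le Cq^{\min(|i-i'|/2,\,n_s)}\|\varphi_i\|_H\|\varphi_{i'}\|_H ,
$$
which tends to zero in probability. This proves the second claim.

The map $\mathbf M\mapsto(1+\mathbf M)^{-1}$ is 1-Lipschitz on positive semidefinite matrices. Therefore
$$
\frac{w^\beta}{\ell_s}-\sum_{i\in\mathcal A}\frac{\hat w_i}{1+2\|\varphi_i\|_H^2}\,\mathbf d_i
$$
is negligible. So is its inner product with $\varepsilon$, by Chebyshev's inequality conditional on $(\xi_j)$. Applying Proposition 4.5 again, we find that $w^\beta\cdot\varepsilon/\ell_s$ differs negligibly from $\sum_{i\text{ interior}}\Xi_i$, where
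$$
\Xi_i=\mathbf 1_{A_i}\,\Phi\Big(t_i,\frac{\tilde Z_i}{N_s},W_i,\mathcal E_i\Big)(\varepsilon_i-\varepsilon_{i+1}),\qquad
\Phi(x,z,W,\mathcal E)=\frac{\phi(x)zW/p(x)}{1+2\tau\kappa(x)p(x)^{2k+1}\mathcal Ez^2}.
$$

**Step 4: large terms.** Choose functions $W^{(n)}$ and $\mathcal E^{(n)}\ge0$ of the $n$ points of $\Pi$ nearest to zero, converging in probability to $W$ and $\mathcal E$. Substitute them in $\Xi_i$. By (2) and the independence of $\Pi_i$ from $(A_i,\tilde Z_i)$, the change in the sum tends to zero in probability when first $s\to\infty$ and then $n\to\infty$.

The new $\Xi_i$ depends only on the $(\xi_j,\varepsilon_j)$ with $|j-i|\le n+k+1$. Apply Lemma A.2 to $\theta_i=e^{\mathrm i\Xi_i}$. Since $|\theta_i-1|\le2\cdot\mathbf 1_{A_i}$, the error tends to zero by (2) and (7). Since $\varepsilon_i-\varepsilon_{i+1}$ is symmetric,
$$
\mathbb Ee^{\mathrm i\sum_i\Xi_i}=\exp\Big(-\sum_i\mathbb E[1-\cos\Xi_i]\Big)+o(1).
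$$
By (2) and Riemann summation over $t_i=F^{-1}(i/s)$, the sum in the exponent tends to
$$
c_k\int_Ip(x)\int_\delta^\infty\mathbb E\Big[1-\cos\big(\Phi(x,z,W^{(n)},\mathcal E^{(n)})(\varepsilon_1-\varepsilon_2)\big)\Big]\frac{dz}{z^2}\,dx .
$$
Let $n\to\infty$, then $\delta\to0$, and substitute $z\mapsto p(x)z$. The result is $\Psi_\tau(\phi)$.

**Step 5: properties of the limit.** The integrand of $\Psi_\tau$ is dominated by
$$
z^{-2}\min\{2,\ |\phi(x)zW(\varepsilon_1-\varepsilon_2)|^2\}.
$$
Since $\mathbb E|W|<\infty$, this gives $\Psi_\tau(\phi)\le C\|\phi\|_{L^1}$. Since $\mathcal E>0$, it also gives $\Psi_\tau(\phi)\to0$ as $\tau\to\infty$. Whenever $\phi(x)W(\varepsilon_1-\varepsilon_2)\ne0$, the integrand is positive for small $z$. So $\Psi_\tau(\phi)>0$ for $\phi\neq0$. The formula for $\Psi_0$ follows from $\int_0^\infty(1-\cos uz)z^{-2}dz=\pi|u|/2$.

**Step 6: the case $\tau=\infty$.** The weights do not depend on the noise. Applying the finite case with standard Gaussian noise gives $\mathbb E\exp(-|w^\beta|^2/(2\ell_s^2))\to e^{-\Psi_\tau(\phi)}$ for each finite $\tau$. By (1), $|w^\beta|$ is nonincreasing in $\beta$. Since $\Psi_\tau(\phi)\to0$, it follows that $|w^\beta|/\ell_s\to0$ in probability when $\tau_s\to\infty$. Chebyshev's inequality gives the claim for general noise.

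**Step 7: tightness.** Let $(\phi_j)_{j\ge0}$ be the orthonormal cosine basis of $L^2(I)$, which is uniformly bounded. Since $|w^\beta|\le|w|$ for every test function,
$$
\mathbb E\Big[\sum_j(1+j)^{-3/2}\Big(\int_I\phi_j\,\mathring g_s\Big)^2\ \Big|\ x_1,\dots,x_s\Big]\le C\sum_i\|\chi_i\|_{L^1}^2 .
$$
The right side does not depend on $\beta$, and it is tight after division by $\ell_s^2$, by (6). The norm of $H^1(I)^*$ corresponds to the weights $(1+j)^{-2}$, so balls for the weights $(1+j)^{-3/2}$ are compact in it. Hence $\mathring g_s/\ell_s$ is tight in $H^1(I)^*$. The characteristic functional identifies the limit. ∎

### B.7 Corollary 4.7

(a) Here $\ell_s=1$ and $\tau_s=\beta s^6$. The equivalence follows by applying Theorem 4.6 along subsequences.

The training error of $\bar g_s$ vanishes by Step 1 of B.6. The residual vector of $\mathring g_s$ is $\mathbf M(1+\mathbf M)^{-1}\varepsilon$. Use $(u/(1+u))^2\le u^{1/4}$, the concavity of $u^{1/4}$, and the first bound in (4), which holds for every $\beta$. On $\mathcal G_s$, the conditional mean squared residual is at most
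$$
\frac Cs\operatorname{tr}\mathbf M^{1/4}\le\frac Cs\sum_i(\mathbf M_{ii})^{1/4}\le C(\beta s^4)^{1/4}\,\frac1s\sum_iU_i^{1/2}.
$$
The last average has bounded expectation.

(b) The map $(a,b)\mapsto\rho(a\,\cdot-b)$ is continuous into $H^1(I)$, so the first claim follows from the continuous mapping theorem. For the last claim, use $\int_I\sigma(ax-b)\psi''(x)\,dx=|a|\psi(b/a)$ and take $\phi=\psi''$ in (1). ∎

### B.8 Theorem 4.8

The argument adapts the principle of Platte et al. (2011) that exponential accuracy on evenly spread nodes forces exponential instability.

For $a\ne0$, the functions $b\mapsto\tanh(ax_i-b)$ have distinct poles. Hence $\mathbf K$ is invertible. Put
$$
\Lambda(v)=\int_I\phi v-\sum_iw_iv(x_i),\qquad e(a,b)=\Lambda(\tanh(a\,\cdot-b)),\qquad \Omega=1+\sum_i|w_i| .
$$

**Accuracy on neurons.** By the definition of $w$, the function $e=R_\sigma[\phi]-\sum_iw_i\sigma_{x_i}$ is orthogonal to every $\sigma_{x_i}$. Thus $v=S[e]$ vanishes at all inputs, and $\|e\|_{L^2(\lambda)}^2=\int_I\phi v$.

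The function $v$ is holomorphic and bounded by $C\|e\|_{L^2(\lambda)}$ in the strip $|\operatorname{Im}x|<1/\alpha$. Dividing out $s$ Blaschke factors of this strip gives $|v|\le C\varrho^s\|e\|_{L^2(\lambda)}$ on $I$, for a fixed $\varrho<1$. Hence $\|e\|_{L^2(\lambda)}\le C\varrho^s$. We can therefore choose $a\in[\alpha/2,\alpha]$ with $\|e(a,\cdot)\|_{L^2(-\alpha,\alpha)}\le C\varrho^s$. All constants below are uniform in this $a$.

The primitive $\int_0^be(a,b')\,db'$ is holomorphic and bounded by $C\Omega$ for $|b|<3/2$. It is bounded by $C\varrho^s$ on a fixed real segment. The two-constants theorem and Cauchy's estimate give, for a fixed $\vartheta>0$,
$$
|e(a,b)|\le C\Omega\varrho^{\vartheta s}\qquad(b\in\mathbb C,\ |b|\le3/4).
$$

**Accuracy on polynomials.** Put $t=\tanh(ax)$ and $y=t/\tanh a\in[-1,1]$. For $|\theta|\le1/2$,
$$
\tanh(ax+\operatorname{artanh}\theta)=t+(1-t^2)\sum_{j\ge0}(-t)^j\theta^{j+1}.
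$$
Cauchy's estimate in $\theta$ gives $|\Lambda((1-t^2)t^j)|\le C2^j\Omega\varrho^{\vartheta s}$. Consequently, there is a constant $C_0\ge1$ such that every polynomial $P$ of degree $d$ satisfies
$$
|\Lambda((1-t^2)P(y))|\le C_0^{d+1}\,\Omega\,\varrho^{\vartheta s}\|P\|_{C(I)}. \tag{8}
$$

**A test polynomial.** Assume without loss of generality that $\phi(1)>0$. For small $\delta>0$, let $\zeta_1,\dots,\zeta_\nu$ be those values $y(x_i)$ that exceed $1-\delta$. With probability tending to one, $\nu\le C\delta s$. With $T_n$ the Chebyshev polynomial, put
$$
P(y)=T_n\Big(\frac{2y+\delta}{2-\delta}\Big)^2\prod_{j=1}^\nu\Big(\frac{y-\zeta_j}2\Big)^2,\qquad d=2n+2\nu .
$$
Then $P\ge0$, and $P\le1$ both on $[-1,1-\delta]$ and at every $y(x_i)$. A monic polynomial of degree $\nu$ reaches modulus at least $(\delta/8)^\nu$ on $[1-\delta/2,1]$. Therefore
$$
\|P\|_{C(I)}\ge\tfrac14(1+\sqrt\delta)^{2n}(\delta/16)^{2\nu}.
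$$

Take $n=\lfloor c's\rfloor$, where $c'>0$ satisfies $C_0^{4c'}\varrho^\vartheta<1$. Since $\delta\log(1/\delta)=o(\sqrt\delta)$, we can then fix $\delta$ so small that $\nu\le n$, that $\|P\|_{C(I)}\ge e^{cs}$ for large $s$, and that $\phi\ge\phi(1)/2$ wherever $y>1-\delta$. Markov's inequality for polynomials gives
$$
\int_I\phi\,(1-t^2)P(y)\,dx\ge c\,d^{-2}\|P\|_{C(I)}-C .
$$
The corresponding weighted sum over the inputs has modulus at most $\Omega$. Insert these bounds in (8) and divide by $\|P\|_{C(I)}$. We obtain $s^{-2}\le C\Omega e^{-cs}$.

Thus $|w|\ge(\Omega-1)/\sqrt s$ is exponentially large with probability tending to one. Given the inputs, $\int_I\phi\,(g_s-f)$ is Gaussian with variance $|w|^2\operatorname{Var}\varepsilon_1$. Its conditional density is therefore exponentially small everywhere, which proves the theorem. ∎

## References

- D. Beaglehole, M. Belkin and P. Pandit (2023). On the inconsistency of kernel ridgeless regression in fixed dimensions. *SIAM J. Math. Data Sci.* arXiv:2205.13525.
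- C. de Boor (2001). *A Practical Guide to Splines*, revised edition. Springer.
- S. Buchholz (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*.
- R. A. Davis and T. Hsing (1995). Point process and partial sum convergence for weakly dependent random variables with infinite variance. *Ann. Probab.* 23.
- M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*.
- T. Hangelbroek, F. J. Narcowich and J. D. Ward (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42.
- H. Jin and G. Montúfar (2023). Implicit bias of gradient descent for mean squared error regression with two-layer wide neural networks. *JMLR* 24.
- N. Joshi, G. Vardi and N. Srebro (2024). Noisy interpolation learning with shallow univariate ReLU networks. *ICLR*. arXiv:2307.15396.
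- T. Karvonen, M. Kanagawa and S. Särkkä (2019). On the positivity and magnitudes of Bayesian quadrature weights. *Stat. Comput.* 29. arXiv:1812.08509.
- R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars (2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.* 53.
- A. Rakhlin and X. Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- S. Sonoda, I. Ishikawa, M. Ikeda, K. Hagihara, Y. Sawano, T. Matsubara and N. Murata (2018). The global optimum of shallow neural network is attained by ridgelet transform. arXiv:1805.07517.
- S. Sonoda, I. Ishikawa and M. Ikeda (2021). Ridge regression with over-parametrized two-layer networks converge to ridgelet spectrum. *AISTATS*. arXiv:2007.03441.
- F. Williams, M. Trager, D. Panozzo, C. Silva, D. Zorin and J. Bruna (2019). Gradient dynamics of shallow univariate ReLU networks. *NeurIPS*.
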